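# On the Limits of Removing Coupling Constraints in Linear Multilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henke, Lefebvre, Schmidt, and Thürauf remove the coupling constraints of bounded linear bilevel problems by an exact penalty with a parameter of polynomial size. We determine how far this result extends to optimistic linear problems with $k$ levels and integer data. First, suppose that only the top level has coupling constraints and that an exact parameter for this penalty exists. For fixed $k$, $n$ variables, and data bounded by $\Delta\ge n$, we prove that it needs $\Theta(n^{k-1}\log\Delta)$ bits in the worst case. If $k$ is part of the input, it can need exponentially many bits. Second, we allow arbitrary reformulations with additional variables but no additional level. The coupling constraints of every solvable problem can then be removed without changing the (projected) set of optimal solutions if and only if $k\neq3$. This takes polynomial time, and for $k\ge5$ even the feasible set is preserved. For $k=3$, the closure of the solution set can be obtained in polynomial time, and no reformulation of any size does better.

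*Keywords:* Multilevel optimization, Coupling constraints, Exact penalization, Lower bounds

## 1. Introduction

Henke et al. (2025a) show that coupling constraints in linear bilevel optimization are dispensable as long as one is only interested in optimal solutions. In this note, we study whether this is a general property of linear hierarchical models or a special feature of two levels.

We consider optimistic linear problems with $k\ge2$ levels and continuous variables $x=(x_1,\dots,x_k)\in\mathbb R^n$. Level $\ell$ controls the nonempty block $x_\ell$, takes $x_{<\ell}=(x_1,\dots,x_{\ell-1})$ as given, and minimizes $c_\ell^\top x$ subject to $A_\ell x\ge b_\ell$. Formally, we set $S_{k+1}=\mathbb R^n$ and, for $\ell=k,\dots,1$,

$$
\begin{aligned}
F_\ell&=\{x\in S_{\ell+1}: A_\ell x\ge b_\ell\},\\
S_\ell&=\{x\in F_\ell: c_\ell^\top x\le c_\ell^\top x'\ \text{ for all } x'\in F_\ell \text{ with } x'_{<\ell}=x_{<\ell}\}.
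\end{aligned}\tag{1}
$$

The feasible set of the problem is $F_1$, and its set of optimal solutions is $S_1$. The problem is *solvable* if $S_1\ne\emptyset$, and we then denote its optimal value by $\varphi$. A constraint of level $\ell$ is a *coupling constraint* if it involves one of $x_{\ell+1},\dots,x_k$. Unless stated otherwise, the given data are integers of absolute value at most $\Delta\ge2$. We write $N$ for the total number of variables and constraints.

A *reformulation* is a linear problem with the same number of levels and without coupling constraints whose set of optimal solutions projects onto $S_1$. It may have additional, possibly unbounded, variables on every level.

We first review what is known about geometry and complexity, which leads to our research question.

### 1.1. Geometry of the Solution Set

Linear bilevel feasible sets are finite unions of polyhedra (Basu et al. 2021), and they are connected in the absence of coupling constraints (Benson 1989). With three levels, a new effect appears. Consider the following problem in $x,y,z\in[0,1]$:

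$$
\begin{aligned}
&\text{level 1 (variable } x): &&\min\ y,\\
&\text{level 2 (variable } y): &&\max\ y\quad\text{s.t.}\quad z\le0,\\
&\text{level 3 (variable } z): &&\max\ z\quad\text{s.t.}\quad z\le x,\ z\le y.
\end{aligned}\tag{2}
$$

The third level replies with $z=\min\{x,y\}$. Due to the coupling constraint $z\le0$, the second level chooses $y=1$ if $x=0$ and $y=0$ otherwise. The problem is therefore solvable, but its solution set $\{(x,0,0):0<x\le1\}$ is not closed. In contrast, Sugishita and Carvalho (2026b, Corollary 3.5) prove that trilevel feasible sets without coupling constraints are closed.

### 1.2. Complexity

For fixed $k$, the decision version of Problem (1) is $\Sigma^p_{k-1}$-complete, whether or not coupling constraints are allowed (Jeroslow 1985; Buchheim 2023; Sugishita and Carvalho 2026a). For $k=2$, the penalty parameter of Henke et al. (2025a) can be computed in polynomial time (Lefebvre and Schmidt 2024; see also Sugishita and Carvalho 2025). Pessimistic bilevel problems are treated by Henke et al. (2025b).

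The work closest to ours is by Sugishita and Carvalho (2026b). For problems with bounded variables and without coupling constraints, they show that solvability can be decided in polynomial time for $k\le3$ and is $\Delta^p_k$-complete for $k\ge4$. Feasibility can be decided in polynomial time for $k\le4$ and is $\Sigma^p_{k-1}$-complete for $k\ge5$. They conclude that, for $k\ge5$, coupling constraints can be removed in polynomial time so that feasible instances stay feasible and infeasible ones stay infeasible. As they point out, this transformation need not preserve even the optimal value.

### 1.3. Research Question

These results compare answers to decision problems. They leave open for which $k$ the optimal solutions themselves can be preserved, and what exact penalization costs as $k$ grows. We prove the following.

1. For top-level coupling constraints, the penalty of Henke et al. (2025a) can require $\log\kappa=\Omega(n^{k-1}\log\Delta)$ for fixed $k$. Among the problems that admit an exact parameter $\kappa$, this is tight for $\Delta\ge n$. With $O(k)$ variables, $\kappa>2^{2^{k-1}}$ can be necessary (Section 2).
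2. Nevertheless, for $k\ge4$, every solvable problem has a reformulation with $O(N)$ variables and constraints. It can be computed in polynomial time, even if $k$ is part of the input. For $k\ge5$, it preserves the feasible set and no solvability is needed (Section 3).
3. A solvable trilevel problem has a reformulation if and only if its solution set is closed. In this case, one can be computed in polynomial time (Section 4).

## 2. The Size of Exact Penalty Parameters

In this section, the problem is solvable and all of its coupling constraints, say $Bx\ge b$, belong to the first level. The approach of Henke et al. (2025a) then applies verbatim. We delete these constraints from the first level, give the last level a new variable $\varepsilon$ with

$$
Bx+\varepsilon e\ge b,\qquad \varepsilon\ge0,\tag{3}
$$

where $e$ is the vector of ones, and let the first level minimize $c_1^\top x+\kappa\varepsilon$. Since (3) can be satisfied for every $x$ and no other objective contains $\varepsilon$, the replies of the levels $2,\dots,k$ in terms of $x$ do not change.

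We call $\kappa>0$ *exact* if the penalized problem has the solution set $S_1\times\{0\}$. Equivalently, $c_1^\top x+\kappa\varepsilon>\varphi$ holds for all of its feasible points with $\varepsilon>0$.

**Theorem 2.1.** *Let $k\ge2$, $m\ge1$, and $\Delta\ge2$ be integers. There is a solvable $k$-level problem with at most $2k(m+1)$ variables, all bounded, $O(km)$ constraints, integer data bounded by $\Delta$, and a single coupling constraint, for which an exact parameter exists and every exact parameter satisfies*

$$\kappa>\Delta^{m^{k-1}}.$$

The idea is to let each level split a claim of the form $v\ge\alpha^m u$ into a chain of $m$ claims with the factor $\alpha$. The next level selects one of them and splits it again. Reusing one relation for several pairs of arguments in this way is a classical device from the complexity of logical theories; see Fischer and Rabin (1974).

*Proof.* Let $p=k-1$ and $\sigma_\ell=(-1)^{\ell+1}$. Each level $\ell\le p$ chooses $w^\ell=(w^\ell_0,\dots,w^\ell_m)\in[0,1]^{m+1}$. With $i=1,\dots,m$ and $\ell=2,\dots,p$, the last level solves

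$$
\begin{aligned}
\min_{\rho,t,r}\quad&\rho+\sum_{\ell}\Big(2\sum_i t_{\ell i}-r_\ell\Big)\\
\text{s.t.}\quad&\rho\ge\sigma_p\,(w^p_{i-1}-\Delta w^p_i),\qquad r_\ell\le t_{\ell i},\\
&t_{\ell i}\ge|w^\ell_0-w^{\ell-1}_{i-1}|+|w^\ell_m-w^{\ell-1}_i|,
\end{aligned}
$$

where the last constraint stands for four linear inequalities. The expression $2\sum_it_{\ell i}-\min_it_{\ell i}$ is strictly increasing in every $t_{\ell i}$. Hence, in the unique solution, $\rho$ and $t$ are as small as possible and $r_\ell=\min_it_{\ell i}$. The bounds $|\rho|\le\Delta$ and $0\le t_{\ell i},r_\ell\le2$ can be added without any effect. We define

$$\Phi=\sigma_p\rho+\Delta\sum_{\ell=2}^p\sigma_\ell r_\ell .$$

Each level $\ell=2,\dots,p$ minimizes $\sigma_\ell\Phi$. The first level minimizes $-\Delta w^1_0$ subject to $w^1_m=0$ and the coupling constraint $\Phi\le0$.

For the analysis, let $V_\ell(u,v)=\beta_\ell(\alpha_\ell u-v)$ with $\alpha_p=1/\Delta$, $\beta_p=\Delta$, and

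$$\alpha_{\ell-1}=\alpha_\ell^m,\qquad \beta_{\ell-1}=\beta_\ell/(1+\alpha_\ell+\dots+\alpha_\ell^{m-1}).$$

Thus, $0<\beta_\ell\le\Delta$ and $\alpha_0=\Delta^{-m^p}$. For $\sigma=\pm1$ and $u,v\in[0,1]$, we have

$$
\min\Big\{\max_i\sigma V_\ell(w_{i-1},w_i): w\in[0,1]^{m+1},\ w_0=u,\ w_m=v\Big\}=\sigma V_{\ell-1}(u,v).\tag{4}
$$

Indeed, the average of the values $V_\ell(w_{i-1},w_i)$ with weights proportional to $\alpha_\ell^{m-i}$ telescopes to $V_{\ell-1}(u,v)$, which gives "$\ge$". All $m$ values coincide if the increments $w_i-w_{i-1}$ are proportional to $\alpha_\ell^{i-1}$. This sequence runs monotonically from $u$ to $v$, so it lies in $[0,1]^{m+1}$ and attains equality.

We claim, for $\ell=p,\dots,1$, that every choice of $w^1,\dots,w^\ell$ in their boxes has an optimal reply of the remaining levels, and that every such reply satisfies

$$
\Phi=\sigma_\ell\max_i\sigma_\ell V_\ell(w^\ell_{i-1},w^\ell_i)+\Delta\sum_{j=2}^\ell\sigma_jr_j.\tag{5}
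$$

This is clear for $\ell=p$. Suppose that it holds for some $\ell\ge2$. Up to a term that only depends on $w^1,\dots,w^{\ell-1}$, level $\ell$ then minimizes $\max_i\sigma_\ell V_\ell(w^\ell_{i-1},w^\ell_i)+\Delta r_\ell$. By (4), this amounts to minimizing

$$\sigma_\ell V_{\ell-1}(u,v)+\Delta\min_i\big\|(u,v)-(w^{\ell-1}_{i-1},w^{\ell-1}_i)\big\|_1$$

over $(u,v)\in[0,1]^2$. Since $V_{\ell-1}$ is $\Delta$-Lipschitz in the $\ell_1$-norm, the minimum is attained and equals $\min_i\sigma_\ell V_{\ell-1}(w^{\ell-1}_{i-1},w^{\ell-1}_i)$. Using $\sigma_{\ell-1}=-\sigma_\ell$, we obtain (5) for $\ell-1$.

By (5) and (4) for $\ell=1$, the smallest value of $\Phi$ that the first level can reach with $w^1_0=u$ is $\beta_0\alpha_0u$. Hence, the coupling constraint can be satisfied exactly for $u=0$, and $\varphi=0$. In the penalized problem, the objective is $-\Delta u+\kappa\varepsilon$, and the attainable pairs $(u,\varepsilon)$ are those with $u\in[0,1]$ and $\varepsilon\ge\beta_0\alpha_0u$. Thus, $\kappa$ is exact if and only if $\kappa>\Delta/(\beta_0\alpha_0)$, and this threshold is at least $\Delta^{m^p}$. ∎

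For $m=\Delta=2$, the problem has $O(k)$ variables and constraints, and $\kappa$ needs more than $2^{k-1}$ bits.

We now prove a matching upper bound. A set has *height* at most $T$ if it is a finite Boolean combination of linear inequalities whose coefficients and right-hand sides are integers of absolute value at most $T$. The next lemma follows Sugishita and Carvalho (2026a, Section 4), who prove polynomial bounds. We only keep track of the degree.

**Lemma 2.2.**

*(a) If a subset of $\mathbb R^d$ has height at most $T$, its coordinate projections have height at most $((d+1)T)^{d+1}$.*

*(b) For fixed $k$, the feasible set of any problem of the form (1) has height at most $T$ with $\log T=O(n^{k-2}\log(n\Delta))$. If the problem is solvable, $\varphi$ has polynomial size, and an integer $M>|\varphi|$ can be computed in polynomial time.*

*Proof.* (a) It suffices to consider one system of weak and strict inequalities. By Motzkin's transposition theorem, its projection is described by the combinations of these inequalities that correspond to extreme rays of the projection cone. By Cramer's rule, their coefficients can be taken to be minors of order at most $d+1$ of the augmented matrix, up to sign.

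(b) By complementary slackness, $S_k$ is a union of faces of $F_k$. Hence, $F_{k-1}$ has height at most $\Delta$. Let $F_\ell$ have height at most $T\ge\Delta$, and let $E$ be the projection of $\{(x,t):x\in F_\ell,\ c_\ell^\top x<t\}$ onto $(x_{<\ell},t)$. Then,

$$S_\ell=\{x\in F_\ell:(x_{<\ell},c_\ell^\top x)\notin E\}.$$

By (a), the heights of $S_\ell$ and $F_{\ell-1}$ have logarithm $O(n\log(nT))$. We apply this step $k-2$ times. One more projection bounds the height of $\{c_1^\top x:x\in F_1\}\subseteq\mathbb R$. The minimum of this set is a quotient of two integers bounded by that height. ∎

**Theorem 2.3.** *Let $k$ be fixed. If an exact parameter exists, then there is an exact integer parameter with $\log\kappa=O(n^{k-1}\log(n\Delta))$.*

*Proof.* Let $Z\subseteq\mathbb R^2$ be the set of pairs $(c_1^\top x,\varepsilon)$ over all feasible points of the penalized problem. By Lemma 2.2, it has height at most $T$ with $\log T=O(n^{k-1}\log(n\Delta))$. Moreover, $\varphi=\min\{t:(t,0)\in Z\}$ is a quotient of integers bounded by $T$. A parameter is exact if and only if it exceeds every element of

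$$R=\{(\varphi-t)/\varepsilon:(t,\varepsilon)\in Z,\ \varepsilon>0\}.$$

Substituting $r=(\varphi-t)/\varepsilon$ and $s=1/\varepsilon>0$ turns an inequality $a_1t+a_2\varepsilon\ge a_3$ into the linear inequality $a_1(\varphi s-r)+a_2\ge a_3s$. By Lemma 2.2(a), $R$ thus has height $T^{O(1)}$. If $R$ is bounded from above, it is therefore bounded by $T^{O(1)}$. ∎

**Remark 2.4.** The existence of an exact parameter is a true assumption.

(a) For $k=2$, consider $\min\{-x:x\ge0,\ y\le0\}$, where the follower maximizes $y$ subject to $y\le x$ and $y\le1$. The only feasible point is $(0,0)$. However, the penalized objective $-x+\kappa\min\{x,1\}$ is unbounded from below for every $\kappa$. Hence, Theorem 2.2 of Henke et al. (2025a), which the arXiv version states for all solvable problems, requires an additional assumption such as boundedness.

(b) This is easily repaired by including the redundant constraint $c_1^\top x\ge-M$, with $M$ from Lemma 2.2, in the system $Bx\ge b$. The penalized feasible set is a finite union of polyhedra $P$. If $P$ contains a point with $\varepsilon=0$, LP duality gives a multiplier $\kappa_P$ with $c_1^\top x+\kappa_P\varepsilon\ge\varphi$ on $P$. Otherwise, $\varepsilon\ge\varepsilon_P>0$ holds on $P$, and $c_1^\top x+\kappa\varepsilon\ge-M+(\kappa-1)\varepsilon_P$ for $\kappa\ge1$. Thus, every large $\kappa$ is exact. By Theorem 2.3, every solvable bilevel problem has a reformulation that can be computed in polynomial time.

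(c) For $k=4$, bounded variables do not suffice. Let the levels 1, 3, and 4 control $x,y,z\in[0,1]$, respectively, and give level 2 a dummy variable. Level 4 computes $z=\min\{x,y\}$ as in (2), level 3 minimizes $z$, and level 2 maximizes $y$. Then, $y=1$ if $x=0$ and $y=0$ otherwise. If level 1 minimizes $y$ subject to $x\le y$, we have $\varphi=1$. The penalized objective, however, attains the value $\kappa x$ for every $x\in(0,1]$.

## 3. Removing Coupling Constraints with Four or More Levels

From now on, coupling constraints may appear on all levels. The previous section shows that the penalty (3) cannot remove them in general. Instead, we use the last level only to evaluate piecewise linear functions, and we use ties on the level above it to create jumps in the other objectives.

A *piecewise linear (PL) function* is given by a sequence of gates

$$t_j=\max_i L_{ji}(x,t_1,\dots,t_{j-1})$$

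with rational affine functions $L_{ji}$. This includes minima and absolute values. A *PL problem* with $p$ players is defined as in (1), except that player $\ell$ minimizes a PL function $f_\ell$ subject to $g_\ell(x)=0$ for a PL function $g_\ell\ge0$. Its *size* is the number of variables plus the number of functions $L_{ji}$. A player is *free* if $g_\ell\equiv0$. Every combination of weak PL inequalities by "and" and "or" is an admissible constraint: we replace $f\le0$ by $\max\{f,0\}$, "and" by a maximum, and "or" by a minimum.

We repeatedly use the following direct consequence of (1).

**(P)** Suppose that a problem is changed only on the levels $\ell,\ell+1,\dots$, where variables may be added and redistributed, and that the objective of level $\ell$ is kept. If the new set $\tilde F_\ell$ projects onto $F_\ell$, then $\tilde F_j$ and $\tilde S_j$ project onto $F_j$ and $S_j$ for all $j\le\ell$.

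The first lemma is a version of the standard evaluation of circuits by linear programs; compare Jeroslow (1985).

**Lemma 3.1.** *Given a PL problem with $p$ free players, one can compute in polynomial time a linear $(p+1)$-level problem without coupling constraints whose feasible set and solution set project onto those of the PL problem. Its number of variables and constraints is linear in the size of the PL problem.*

*Proof.* List the gates of all objectives. Let $\Lambda\ge1$ bound the absolute values of all coefficients of the $L_{ji}$, and set $\theta=1/(3\Lambda+1)$. Level $p+1$ minimizes $\sum_j\theta^jt_j$ subject to $t_j\ge L_{ji}(x,t)$ for all $j$ and $i$. Every other level has no constraints and minimizes the output gate of its objective.

It suffices to show that the vector $t^*$ of true gate values is the unique reply to $x$. Let $t$ be feasible, $d=t-t^*$, and $d_j^-=\max\{-d_j,0\}$. Then, $d_j^-\le\Lambda\sum_{i<j}|d_i|$. Since $\Lambda\theta/(1-\theta)=1/3$, we get $\sum_j\theta^jd_j^-\le\frac13\sum_j\theta^j|d_j|$. Consequently,

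$$\sum_j\theta^jd_j=\sum_j\theta^j(|d_j|-2d_j^-)\ge\tfrac13\sum_j\theta^j|d_j|,$$

which is positive unless $t=t^*$. ∎

Conversely, Problem (1) can be written as a PL problem with $p=k-1$ constrained players. Let $D$ and $\bar c$ be the parts of $A_k$ and $c_k$ that belong to $x_k$. Player $p$ controls $x_{k-1}$, $x_k$, and multipliers $\lambda$, and has the constraint function

$$
g_p=\max\big\{\|(b_p-A_px)^+\|_\infty,\ \|D^\top\lambda-\bar c\|_\infty,\ \|\min\{\lambda,A_kx-b_k\}\|_\infty\big\}.\tag{6}
$$

Here, the positive part and the inner minimum are taken componentwise. We further set $g_\ell=\|(b_\ell-A_\ell x)^+\|_\infty$ for $\ell<p$ and $f_\ell=c_\ell^\top x$ for $\ell\le p$. The last two terms in (6) vanish exactly if the KKT conditions of level $k$ hold. By (P), this *KKT form* preserves $F_1$ and $S_1$, and its size is $O(N)$. In what follows, $x_p\in\mathbb R^q$ denotes all variables of its last player.

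Our task is now to make all $p$ players free without adding a player. We start with a test for optimality of the last player that only needs unconstrained optimization. With $K=(q\Delta)^{q+1}$ and $y\in\mathbb R^q$, let

$$
H(x,\delta;y)=\min\big\{\delta-g_p(x_{<p},y),\ f_p(x)-f_p(x_{<p},y)-Kg_p(x_{<p},y)\big\}
$$

and $h(x,\delta)=\max_yH(x,\delta;y)$. The maximum is attained because $H$ is piecewise linear and at most $\delta$. Note that $h$ is nondecreasing in $\delta$ and that $h(x,0)\le0$.

**Lemma 3.2.** *In the KKT form, $x\in S_p$ holds if and only if $g_p(x)=0$ and $h(x,\delta)\le0$ for some $\delta>0$.*

The point is that $K$ is independent of $x$, whereas $\delta$ is not. This is the mechanism behind the upper Lipschitz continuity of polyhedral multifunctions (Robinson 1981).

*Proof.* Let $g_p(x)=0$. If $x\notin S_p$, a better feasible point $y$ gives $H(x,\delta;y)>0$ for every $\delta>0$.

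Let now $x\in S_p$ and fix $x_{<p}$. For real numbers $\lambda$ and $s$, we have

$$|\min\{\lambda,s\}|=\min\big\{\max\{|\lambda|,-s\},\ \max\{|s|,-\lambda\}\big\}.$$

Hence, $g_p(x_{<p},y)=\min_Ir_I(y)$, where $I$ runs over the complementarity patterns and $r_I(y)=\|(a_I-G_Iy)^+\|_\infty$ is the residual of a linear system $G_Iy\ge a_I$. The matrices $G_I$ are integer with entries bounded by $\Delta$. If such a system is infeasible, then $\min_yr_I(y)>0$, since this is the attained value of a linear program. We choose $\delta>0$ below these finitely many minima.

Consider any $y$. If $g_p(x_{<p},y)\ge\delta$, then $H(x,\delta;y)\le0$. Otherwise, $g_p(x_{<p},y)=r_I(y)$ holds for a feasible system. Let $c$ be the vector of coefficients of $x_p$ in $f_p$. Since $x\in S_p$, the linear program $\min\{c^\top y':G_Iy'\ge a_I\}$ has a finite value of at least $c^\top x_p$. Let $\mu\ge0$ be a basic optimal dual solution. Cramer's rule gives $\|\mu\|_1\le q\cdot q!\,\Delta^q\le K$. Thus,

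$$c^\top y=\mu^\top G_Iy\ge\mu^\top a_I-Kr_I(y)\ge c^\top x_p-Kg_p(x_{<p},y),$$

which again means $H(x,\delta;y)\le0$. ∎

The strict inequality $\delta>0$ is not an admissible constraint. The next lemma enforces it through the objective of another player. This is the only step that needs four levels.

**Lemma 3.3.** *If $p\ge3$, the KKT form can be transformed in polynomial time into a PL problem of size $O(N)$ with $p$ players, of which the last is free, whose feasible set and solution set project onto $F_1$ and $S_1$.*

*Proof.* Write $x=(w,z)$ with $w=(x_1,\dots,x_{p-2})$ and $z=(x_{p-1},x_p)$. We replace the last three players. Informally, the first of them predicts $z$, the second searches for an objection, and the third runs the test.

Player $p$ is free, controls $(y,y')$, and maximizes $H(w,z,\delta;y)+H(w,z',\delta';y')$.

Player $p-1$ controls $(z',\delta',s)$ and maximizes $\delta'+s$ subject to

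$$
\begin{aligned}
&\delta'\ge0,\quad s\ge0,\quad H(w,z',\delta';y')\le0,\\
&s=0\ \text{ or }\ \delta\le0,\\
&\delta'=0\ \text{ or }\ \big[\,g_{p-1}(w,z')=g_p(w,z')=0\ \text{ and }\ f_{p-1}(w,z')+\delta'\le f_{p-1}(w,z)\,\big].
\end{aligned}
$$

Player $p-2$ controls $(x_{p-2},z,\delta)$ and minimizes $f_{p-2}(w,z)$ subject to

$$g_{p-2}(w,z)=g_{p-1}(w,z)=g_p(w,z)=0,\quad H(w,z,\delta;y)\le0,\quad \delta'=s=0.$$

The last player always has an optimal reply, and in every such reply the two values of $H$ equal the respective values of $h$. For player $p-1$, the choice $\delta'=s=0$ is therefore always feasible. A choice with $s>0$ is feasible if and only if $\delta\le0$. By Lemma 3.2 and the monotonicity of $h$, a choice with $\delta'>0$ is feasible if and only if

$$f_{p-1}(w,z')<f_{p-1}(w,z)\quad\text{for some }(w,z')\in F_{p-1}.\tag{7}$$

Hence, $\delta'=s=0$ is optimal if and only if $\delta>0$ and (7) fails.

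It follows that $(w,z)$ extends to a feasible point of the new player $p-2$ if and only if $g_{p-2}$, $g_{p-1}$, and $g_p$ vanish at $(w,z)$, we have $h(w,z,\delta)\le0$ for some $\delta>0$, and (7) fails. By Lemma 3.2, this is equivalent to $(w,z)\in F_{p-2}$. Now (P) applies. The size bound holds because every function is copied a constant number of times. ∎

Once the last player is free, it can take over the constraints of all others. Consider any PL problem with $p\ge2$ players of which the last is free, and fix a rational constant $M_1$. For $\ell=2,\dots,p-1$, we give player $\ell-1$ a new variable $M_\ell$. The last player receives new variables $\zeta_1,\dots,\zeta_{p-1}$. For $X=(x,M,\zeta)$, let

$$\gamma_\ell(X)=\sum_{j=\ell}^{p-1}\big(g_j(x)+|\zeta_j-f_j(x)|\big),$$

and call $X$ *$\ell$-valid* if $\gamma_\ell(X)=0$. In the new problem, all players are free and minimize

$$
\tilde f_\ell=\zeta_\ell\quad(\ell<p),\qquad
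\tilde f_p=f_p(x)+\sum_{\ell=1}^{p-1}\min\{\gamma_\ell(X),\,|\zeta_\ell-M_\ell|\}.\tag{8}
$$

Thus, player $\ell$ pays either its true objective value, which requires validity, or the default value $M_\ell$. The size grows by at most a constant factor.

**Lemma 3.4.**

*(a) The $1$-valid feasible points of Problem (8) project onto $F_1$.*

*(b) If the given PL problem is solvable with optimal value $\varphi<M_1$, then the solution set of Problem (8) projects onto $S_1$.*

*Proof.* The sum in (8) is nonnegative and vanishes for $\zeta=M$. Hence, $X\in\tilde S_p$ holds if and only if $x\in S_p$ and, for each $\ell<p$, the point $X$ is $\ell$-valid or $\zeta_\ell=M_\ell$. We show the following for $\ell=p,\dots,1$ and every $\ell$-valid $X\in\tilde S_p$:

(i) If $X\in\tilde S_\ell$, then $x\in S_\ell$.

(ii) If $x\in S_\ell$ and $M_j\ge f_j(x)$ for $\ell\le j<p$, then $X\in\tilde S_\ell$.

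Both statements are clear for $\ell=p$. Assume them for $\ell+1$ and note that $\tilde F_\ell=\tilde S_{\ell+1}$. By (i) for $\ell+1$, every $\ell$-valid point of $\tilde F_\ell$ projects into $F_\ell$.

For (i), we thus have $x\in F_\ell$. Let $x'\in F_\ell$ with $x'_{<\ell}=x_{<\ell}$. We extend $x'$ to $X'$ by setting

$$M'_j=\begin{cases}M_j,&j\le\ell,\\ f_j(x'),&j>\ell,\end{cases}\qquad
\zeta'_j=\begin{cases}M_j,&j<\ell,\\ f_j(x'),&j\ge\ell.\end{cases}$$

The point $X'$ is $\ell$-valid, lies in $\tilde S_p$, and agrees with $X$ in all variables of the players $1,\dots,\ell-1$. By (ii) for $\ell+1$, it lies in $\tilde F_\ell$. Therefore, $f_\ell(x)=\zeta_\ell\le\zeta'_\ell=f_\ell(x')$, which proves $x\in S_\ell$.

For (ii), the induction hypothesis gives $X\in\tilde F_\ell$. Let $X'\in\tilde F_\ell$ agree with $X$ in the variables of the players $1,\dots,\ell-1$, so that $M'_\ell=M_\ell$. If $X'$ is $\ell$-valid, then $x'\in F_\ell$ and $\zeta'_\ell=f_\ell(x')\ge f_\ell(x)$. Otherwise, $\zeta'_\ell=M_\ell\ge f_\ell(x)$. Since $f_\ell(x)=\zeta_\ell$, we get $X\in\tilde S_\ell$.

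Every $x\in F_1$ extends to a $1$-valid point of $\tilde S_p$ by setting $\zeta_j=f_j(x)$ for all $j$ and $M_j=f_j(x)$ for $j\ge2$. Claim (a) now follows from (i) and (ii) for $\ell=2$. For (b), statement (ii) shows that this extension is optimal for every $x\in S_1$. The new optimal value is thus $\varphi<M_1$. Every optimal point must therefore be $1$-valid, and (i) applies. ∎

**Theorem 3.5.** *Let $k\ge4$. In time polynomial in the encoding length of Problem (1), also if $k$ is part of the input, one can compute a linear $k$-level problem without coupling constraints and with $O(N)$ variables and constraints such that the following holds.*

*(a) If $k=4$ and Problem (1) is solvable, the new solution set projects onto $S_1$.*

*(b) If $k\ge5$, the new feasible set projects onto $F_1$ and the new solution set projects onto $S_1$. No feasibility, boundedness, or solvability is required.*

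*Proof.* For (a), we pass to the KKT form and apply Lemma 3.3, then Lemma 3.4(b) with $M_1=M$ from Lemma 2.2, and finally Lemma 3.1.

For (b), we have $p\ge4$. We again apply Lemma 3.3 and form Problem (8), now with $M_1=0$. Its feasible set is $\tilde S_2$. By Lemma 3.4(a), it remains to discard the points that are not $1$-valid. We do so by making the infimum of the second player unattained at such points.

Player 2 receives a variable $\xi$, and player $p$ receives variables $s_1$ and $s_2$. We add the following terms to the objectives:

$$
\begin{aligned}
&\text{player } p: &&\min\{|s_1|,\ |s_1-1|+\xi^+\}+\min\{|s_2-1|,\ |s_2|+\gamma_1(X)\},\\
&\text{player } p-1: &&-s_1,\\
&\text{player } 2: &&|\xi|+\min\{s_1,s_2\}.
\end{aligned}
$$

The term of player $p$ is nonnegative and can be made zero for all $X$ and $\xi$. The values of $s_1$ that achieve this depend only on $\xi$, which is a parameter for player $p-1\ge3$. Hence, the replies of the players $3,\dots,p$ in terms of $X$ do not change. The feasible points of player 2 are those with $X\in\tilde F_2$ for which

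- $s_1=1$ if $\xi\le0$, and $s_1=0$ if $\xi>0$;
- $s_2=1$, or $s_2=0$ and $X$ is $1$-valid.

For every such $X$, the new term of player 2 is nonnegative and tends to zero as $\xi\downarrow0$. It equals zero if and only if $\xi=s_2=0$, which is possible exactly if $X$ is $1$-valid. The optimal points of player 2 therefore project onto the $1$-valid points of $\tilde S_2$, and thus onto $F_1$. Finally, we give player 1 the objective $c_1^\top x$ and apply Lemma 3.1. ∎

**Remark 3.6.** Our constructions move some original variables to levels with a smaller index. One can return them to their original levels by introducing copies there. The equations that define these copies are not coupling constraints.

## 4. The Trilevel Case

For $k=3$, no player is available to enforce $\delta>0$. We first show that no other construction can work either. The closedness of the feasible set, on which the argument rests, is due to Sugishita and Carvalho (2026b, Corollary 3.5). We include a short proof.

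**Theorem 4.1.** *For every linear trilevel problem without coupling constraints, even with real data, every linear image of the solution set is closed. In particular, Problem (2) has no reformulation of any size.*

*Proof.* The set $F_2$ is a finite union of polyhedra and thus closed. Let $x^j\in S_2$ converge to $x$, and let $x'\in F_2$ with $x'_1=x_1$. We use that the feasible set and the solution set of a linear program are Lipschitz continuous in the right-hand side wherever they are nonempty (Schrijver 1986, Theorem 10.5).

First, there are points $y^j\to x'$ with $y^j_1=x^j_1$ that satisfy the linear constraints of the levels 2 and 3. The third-level problem for $(y^j_1,y^j_2)$ is feasible, and it is dual feasible because $x'\in S_3$. Hence, it has optimal solutions that converge to $x'_3$, and we replace $y^j_3$ by them. As level 2 has no coupling constraints, we now have $y^j\in F_2$. Thus, $c_2^\top x^j\le c_2^\top y^j$, and taking limits shows $x\in S_2$.

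Consequently, $S_2$, $F_1$, and $S_1$ are closed. By the elimination in the proof of Lemma 2.2, $S_1$ is a finite union of sets defined by weak and strict linear inequalities. Being closed, it is the union of their closures, which are polyhedra. Linear images of polyhedra are closed, whereas the solution set of Problem (2) is not. ∎

The smallest superset of $S_1$ that we can hope to obtain is thus its closure. This can always be achieved.

**Theorem 4.2.** *Given a solvable linear trilevel problem, one can compute in polynomial time a linear trilevel problem without coupling constraints whose solution set projects onto $\operatorname{cl}S_1$.*

Simply allowing $\delta=0$ in Lemma 3.2 would switch off the optimality test. Instead, the first player has to exhibit a segment that starts at its decision and immediately enters the region $\delta>0$. The target of this segment is encoded in binary, so that the second player can inspect the entire segment using PL functions only.

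*Proof.* We work with the KKT form, which has $p=2$ players. This suffices because the closure of its solution set is a finite union of polyhedra, so that closure and projection commute. For $v=(x,\delta)$, let

$$\Psi(v,y)=\max\{-\delta,\ g_1(x),\ g_2(x),\ H(x,\delta;y)\},\qquad C=\{v:\Psi(v,y)\le0\text{ for all }y\}.$$

The set $C$ is closed. By Lemma 3.2, $x\in F_1$ holds if and only if $(x,\delta)\in C$ for some $\delta>0$. Since $h$ is monotone in $\delta$, the set

$$C^*=\{(x,\delta)\in C:0<\delta\le1,\ f_1(x)=\varphi\}$$

projects onto $S_1$.

The function $\Psi$ is built by maxima and minima from affine functions with integer coefficients of polynomial size. By Lemma 2.2, $C^*$ is thus a finite union of nonempty convex sets $Q$, each defined by weak and strict inequalities of polynomial size. Every such set contains a rational point of polynomial size (Schrijver 1986; see also Sugishita and Carvalho 2026a, Lemma 6). Hence, we can compute a polynomially bounded $\nu$ such that each $Q$ contains a point $\bar v/\bar\tau$, where $\bar\tau\ge1$ and the entries of $\bar v$ are integers of absolute value below $2^\nu$.

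Let $\hat\Psi(v,y,\tau)$ be the PL function obtained by multiplying all constant terms in $\Psi$ by $\tau$. For $\tau>0$, it equals $\tau\Psi(v/\tau,y/\tau)$.

We now define a new PL problem with two players. Player 1 chooses $v$, as well as integers $\bar v=(\bar x,\bar\delta)$ and $\bar\tau$. Each integer is written as the difference of two numbers with $\nu$ binary digits, and the digits are variables constrained to be $0$ or $1$. Player 2 is free, chooses $s\in\mathbb R$ and $y$, and maximizes

$$\hat\Psi(v+\eta\bar v,\ y,\ 1+\eta\bar\tau)\qquad\text{with}\quad\eta=\max\{0,\min\{1,s\}\}.\tag{9}$$

Here, the product of $\eta$ and a digit is written as their minimum, so that (9) is a PL function. Player 1 minimizes $f_1(x)$ subject to

$$\bar\delta\ge1,\qquad\bar\tau\ge1,\qquad f_1(\bar x)=\bar\tau f_1(x),\tag{10}$$

and subject to (9) being nonpositive. The product $\pi$ of $f_1(x)$ and a digit $\beta$ is an additional variable of player 1, defined by the constraint "$\beta=\pi=0$, or $\beta=1$ and $\pi=f_1(x)$".

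For binary digits with $\bar\tau\ge1$, the function (9) is bounded from above in $(s,y)$, so player 2 has an optimal reply. Its value is nonpositive if and only if

$$v_\eta=\frac{v+\eta\bar v}{1+\eta\bar\tau}\in C\quad\text{for all }\eta\in[0,1].\tag{11}$$

Consider a feasible point of the new problem. By (11) for $\eta=0$, we have $\delta\ge0$. For $\eta>0$, the $\delta$-component of $v_\eta$ is then positive, so its $x$-component lies in $F_1$. By (10) and the linearity of $f_1$, this component has the objective value $f_1(x)$. Thus, $f_1(x)\ge\varphi$. If equality holds, letting $\eta\downarrow0$ shows $x\in\operatorname{cl}S_1$.

Conversely, let $x\in\operatorname{cl}S_1$ and take $(x^j,\delta^j)\in C^*$ with $x^j\to x$. After passing to a subsequence, these points lie in one set $Q$ and converge to some $v=(x,\delta)$. Choose $\bar v/\bar\tau\in Q$ as above. Then, (10) holds. Moreover, $v_\eta$ is a convex combination of $v$ and $\bar v/\bar\tau$, so $v_\eta\in\operatorname{cl}Q\subseteq C$, which is (11).

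Hence, the new problem has the optimal value $\varphi$, and its solution set projects onto $\operatorname{cl}S_1$. Its last player is free, so Lemma 3.4(b) with $M_1=M$ and Lemma 3.1 complete the proof. ∎

Combining Remark 2.4(b) with Theorems 3.5, 4.1, and 4.2 answers our research question.

**Corollary 4.3.** *Let $k\ge2$. Every solvable optimistic linear $k$-level problem with integer data has a reformulation if and only if $k\ne3$. A solvable trilevel problem has one if and only if its solution set is closed, for instance if its solution is unique. Whenever a solvable problem has a reformulation, one can be computed in polynomial time.*

## 5. Discussion

The result of Henke et al. (2025a) has two parts, and they behave differently as levels are added. The bound on the penalty parameter deteriorates by one factor of $n$ in bit size per level, and from four levels on an exact parameter may fail to exist even for bounded problems. The equivalence in terms of optimal solutions, however, fails only for three levels. With two levels, solution sets are closed with and without coupling constraints. With four or more levels, optimistic tie-breaking reproduces every discontinuity that coupling constraints can cause. With three levels, only coupling constraints can produce a solution set that is not closed, and this is the sole obstruction.

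The lower bound of Theorem 2.1 concerns the specific penalty (3), whereas Theorem 4.1 applies to all reformulations. Our reformulations rely on exact ties and contain large coefficients, although of polynomial bit size. They are meant for transferring theoretical results and not for numerical use. We leave open whether the feasible set can also be preserved in polynomial time for $k=4$, and which numbers of levels are exceptional in the pessimistic setting.

## References

Basu, A., C. T. Ryan, and S. Sankaranarayanan (2021). "Mixed-integer bilevel representability." *Mathematical Programming* 185, pp. 163–197.

Benson, H. P. (1989). "On the structure and properties of a linear multilevel programming problem." *Journal of Optimization Theory and Applications* 60.3, pp. 353–373.

Buchheim, C. (2023). "Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations." *Operations Research Letters* 51.6, pp. 618–622.

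Fischer, M. J. and M. O. Rabin (1974). "Super-exponential complexity of Presburger arithmetic." *SIAM–AMS Proceedings* 7, pp. 27–41.

Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2025a). "On coupling constraints in linear bilevel optimization." *Optimization Letters* 19.3, pp. 689–697. arXiv:2402.12191.

Henke, D., H. Lefebvre, M. Schmidt, and J. Thürauf (2025b). "On coupling constraints in pessimistic linear bilevel optimization." arXiv:2503.01563.

Jeroslow, R. G. (1985). "The polynomial hierarchy and a simple model for competitive analysis." *Mathematical Programming* 32, pp. 146–164.

Lefebvre, H. and M. Schmidt (2024). "Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization." Preprint, Optimization Online.

Robinson, S. M. (1981). "Some continuity properties of polyhedral multifunctions." *Mathematical Programming Study* 14, pp. 206–214.

Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Wiley.

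Sugishita, N. and M. Carvalho (2025). "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable." arXiv:2510.21126.

Sugishita, N. and M. Carvalho (2026a). "Decision problems in multilevel linear programming." arXiv:2605.04929.

Sugishita, N. and M. Carvalho (2026b). "Price of coupling in multilevel linear programming." arXiv:2605.25100.
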